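\documentclass[final,3p,onecolumn,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\st}{\text{s}}
\newcommand{\hcs}{\text{HCS}}
\newcommand{\ini}{\text{i}}
\newcommand{\fin}{\text{f}}
\newcommand{\cH}{c_{\text{H}}}
\newcommand{\xH}{x_{\text{H}}}
\newcommand{\Xh}{X_{\text{heat}}}
\newcommand{\Xc}{X_{\text{cool}}}
\newtheorem*{theorem}{Theorem}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Optimal preparation in the granular Mpemba effect:\\
an elementary proof within the first Sonine approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Mpemba effect in a uniformly heated granular gas depends on how far the
thermostat can displace the excess kurtosis during preparation.
R\'ios-Monje \emph{et al.} studied this question with Pontryagin's maximum
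principle. We give an elementary proof of their result, covering both a free
and a prescribed final temperature. We work in the first Sonine approximation,
with non-zero steady kurtosis, a driving confined between two positive bounds,
and an initial steady state sustained by an admissible driving. After a change
of variables, one scalar linear equation compares every protocol with the two
constant-driving orbits that join the extreme steady states. It follows that
an optimal protocol, whenever one exists, is a single bang. It exists exactly
when the gas starts in the steady state of the opposite bound. Otherwise the
extremum is only approached, by two bangs, as those authors found in revising
their work. When the bounds are removed, the extrema tend to the Gaussian and
homogeneous-cooling values. The proof uses no result from optimal control
theory.
\end{abstract}

\end{frontmatter}

\section{Introduction}
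\label{sec:intro}

In the Mpemba effect, the hotter of two samples overtakes the colder one while
both relax to the same final state~\cite{mpemba}. The phenomenon has been
studied through distances between probability distributions~\cite{lu} and,
in kinetic theory, through the crossing of temperature curves~\cite{lasanta}.
In a granular gas, the crossing is possible because the cooling rate at a given
temperature grows with the excess kurtosis $a_2$ of the velocity distribution.
One would therefore like to know which values of $a_2$ can be prepared.

R\'ios-Monje, Patr\'on-Castro, Plata, S\'anchez-Rey and Prados posed this as a
control problem for a gas heated by a stochastic thermostat of bounded
intensity. In the first version of their work~\cite{rios1}, the final
temperature is free. They concluded that an optimal protocol is a single bang,
i.e. a driving held at one of its bounds, and identified that bound. They also
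found that, without bounds on the intensity, $a_2$ ranges between zero and its
value in the homogeneous cooling state (HCS). For finite positive bounds, the
one-bang statement needs a qualification: it holds for every optimal protocol,
but in general there is none, and a single bang then fails to give the
extremum. The revised version~\cite{rios2}, which prescribes the final
temperature, recognises this. There the extremum is approached by two bangs,
the first of which becomes infinitely long.

Both versions rest on Pontryagin's maximum principle~\cite{liberzon}. One
introduces costates and transversality conditions, excludes singular arcs,
locates the zeros of a switching function and determines its sign. The revised
argument also analyses the motion during a bang and ranks the surviving
candidates. Moreover, the principle gives necessary conditions for an optimum
that is attained, so by itself it does not bound all protocols when the optimum
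is not.

Here we prove the one-bang rule and ideal bounds of Ref.~\cite{rios1}, together
with the extrema of Ref.~\cite{rios2}, by a direct argument in three steps.
First, two auxiliary variables turn the dynamics into equations like those of
two bodies in thermal contact, which cannot overshoot the driving. Second, this
makes the orbit of a bang an increasing graph. Third, the gap between an
arbitrary trajectory and that graph obeys a linear equation whose source has a
fixed sign. The bound and its case of equality are read off from the solution.

The extremal values, the two-bang protocols, and the fact that a bang does not
bring $a_2$ back to its steady value in finite time are due to
Refs.~\cite{rios1,rios2}; we rederive them. One of our auxiliary variables is a
power of the quantity that Prados~\cite{prados} found to be conserved under
infinitely strong heating. The limiting orbits used for the ideal bounds also
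appear in that work, and bounded driving was treated in linear response in
Ref.~\cite{ruiz}. Choosing a coordinate on which the control does not act is a
classical device~\cite{kelley}, as is the positivity argument for cooperative
systems~\cite{smith}. Our contribution is the proof assembled from these
ingredients.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:optimal} states
and proves the result, and Section~\ref{sec:discussion} discusses it. Routine
estimates are given in \ref{app:range}, and \ref{app:outside} treats initial
states that no admissible driving sustains.

\section{The Model}
\label{sec:model}

Consider a dilute homogeneous gas of hard spheres in dimension $d\geq1$, with
restitution coefficient $0\leq\alpha<1$, driven by white noise of intensity
$\chi(t)\geq0$. In the first Sonine approximation and in dimensionless units,
the temperature $T$ and the excess kurtosis
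obey~\cite{noije,trizac,rios1}
\begin{equation}\label{eq:model}
  \dot T=\chi\left(1+\tfrac{3}{16}a_2^{\st}\right)
        -T^{3/2}\left(1+\tfrac{3}{16}a_2\right),\qquad
  \dot a_2=\frac{2}{T}\left[\left(T^{3/2}-\chi\right)a_2
        +B\,T^{3/2}\left(a_2^{\st}-a_2\right)\right].
\end{equation}
Here $B=a_2^{\hcs}/(a_2^{\hcs}-a_2^{\st})$ and
\begin{equation}\label{eq:constants}
  a_2^{\st}=\frac{16(1-\alpha)(1-2\alpha^2)}
     {73+56d-24d\alpha-105\alpha+30(1-\alpha)\alpha^2},\qquad
  a_2^{\hcs}=\frac{16(1-\alpha)(1-2\alpha^2)}
     {25+2\alpha^2(\alpha-1)+24d+\alpha(8d-57)}.
\end{equation}
A constant driving $\chi>0$ sustains the non-equilibrium steady state (NESS)
$T=\chi^{2/3}$, $a_2=a_2^{\st}$. The gas starts in a NESS of temperature
$T_{\ini}$. For $\alpha=\alpha_c\equiv1/\sqrt2$ one has $a_2^{\st}=0$, and
$a_2$ vanishes under every protocol, so we assume $\alpha\neq\alpha_c$. Then
$a_2^{\st}$ has the sign of $\alpha_c-\alpha$.

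We treat both signs at once by writing
\begin{equation}
  x=\frac{a_2}{a_2^{\st}},\qquad \xH=\frac{a_2^{\hcs}}{a_2^{\st}},\qquad
  b=B-1=\frac{1}{\xH-1},\qquad
  c_{\st}=1+\tfrac{3}{16}a_2^{\st},\qquad \cH=1+\tfrac{3}{16}a_2^{\hcs}.
\end{equation}
All that we need from Eq.~\eqref{eq:constants} is
\begin{equation}\label{eq:signs}
  b>0,\qquad c_{\st}>0,\qquad 0<\cH<4/3 .
\end{equation}
With $\theta=T^{3/2}$ and $h=1+b(1-x)=b(\xH-x)$, Eqs.~\eqref{eq:model} become
\begin{equation}\label{eq:scaled}
  \dot T=c_{\st}\chi-\theta\,c(x),\qquad T\dot x=2(\theta h-\chi x),\qquad
  c(x)\equiv1+\tfrac{3}{16}a_2^{\st}x=c_{\st}h+\cH(1-h).
\end{equation}
The last equality holds because both sides are affine in $x$ and agree at
$x=1$ and $x=\xH$.

A protocol is a bounded measurable function $\chi(t)\geq0$, and equalities
involving $\chi$ are understood almost everywhere. For every protocol the
solution exists at all times and remains in the strip
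\begin{equation}\label{eq:strip}
  T>0,\qquad 0<x<\xH .
\end{equation}
Equations~\eqref{eq:signs} and \eqref{eq:strip} are checked in
\ref{app:range}.

\section{Optimal preparation of the excess kurtosis}
\label{sec:optimal}

A protocol is admissible if $\chi_{\min}\leq\chi(t)\leq\chi_{\max}$. The
problem is to extremise $a_2(t_{\fin})$, or equivalently $x(t_{\fin})$, over
admissible protocols and finite final times $t_{\fin}$. The final temperature
$T_{\fin}$ may be prescribed or free. Any initial period in which the gas
simply rests in its initial NESS is not counted as part of the protocol.

Put $T_{\min}=\chi_{\min}^{2/3}$ and $T_{\max}=\chi_{\max}^{2/3}$. The
\emph{heating orbit} starts from the NESS at $T_{\min}$ with
$\chi\equiv\chi_{\max}$, and the \emph{cooling orbit} starts from the NESS at
$T_{\max}$ with $\chi\equiv\chi_{\min}$. We shall see in Sec.~\ref{sec:bang}
that these orbits, completed by their limit points, are graphs $x=\Xh(T)$ and
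$x=\Xc(T)$ over $[T_{\min},T_{\max}]$. We shall also see that, after the
driving of a NESS is multiplied by a positive factor $\rho\neq1$, $\dot x$
vanishes exactly once. The value of $x$ at this turning point is denoted by
$M(\rho)$.

\begin{theorem}
Consider Eqs.~\eqref{eq:model} with $0\leq\alpha<1$, $\alpha\neq\alpha_c$,
$0<\chi_{\min}<\chi_{\max}<\infty$ and $T_{\min}\leq T_{\ini}\leq T_{\max}$.
\begin{itemize}
\item[a.] Every admissible protocol satisfies, at all times,
\begin{equation}\label{eq:bounds}
  T_{\min}\leq T\leq T_{\max},\qquad \Xh(T)\leq x\leq\Xc(T).
\end{equation}
\item[b.] For prescribed $T_{\fin}\in(T_{\min},T_{\max})$, the infimum of
$x(t_{\fin})$ is $\Xh(T_{\fin})$. It is approached by an increasingly long bang
at $\chi_{\min}$ followed by a bang at $\chi_{\max}$. It is attained if and
only if $T_{\ini}=T_{\min}$, and then only by the single bang at $\chi_{\max}$.
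The supremum is $\Xc(T_{\fin})$, and the same statements hold for it with the
labels $\min$ and $\max$ exchanged.
\item[c.] For free $T_{\fin}$, the infimum of $x(t_{\fin})$ is
$M(\chi_{\max}/\chi_{\min})$ and the supremum is $M(\chi_{\min}/\chi_{\max})$.
They are attained under the same conditions as in part b, and only by the same
single bangs, stopped at their turning points. In both problems, therefore, any
optimal protocol is a single bang, with
\begin{equation}\label{eq:rule}
  \text{minimum of }a_2:\ \chi=
  \begin{cases}\chi_{\max},&a_2^{\st}>0,\\ \chi_{\min},&a_2^{\st}<0,\end{cases}
  \qquad
  \text{maximum of }a_2:\ \chi=
  \begin{cases}\chi_{\min},&a_2^{\st}>0,\\ \chi_{\max},&a_2^{\st}<0.\end{cases}
\end{equation}
\item[d.] If the bounds are dropped and only $\chi\geq0$ is required, $a_2$
stays strictly between $0$ and $a_2^{\hcs}$. Single bangs approach both values:
$0$ with $\chi\to\infty$, and $a_2^{\hcs}$ with $\chi=0$ and
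$t_{\fin}\to\infty$. For every fixed $T_{\fin}>0$, the extrema of $a_2$ in
part b tend to these two values as $\chi_{\min}\to0$ and $\chi_{\max}\to\infty$.
\end{itemize}
\end{theorem}

\subsection{Auxiliary variables and confinement}
\label{sec:confinement}

Define
\begin{equation}\label{eq:yz}
  y=\theta h,\qquad z=\theta x^{k},\qquad k=\tfrac34c_{\st}.
\end{equation}
Both are positive in the strip, and both equal $\theta$ when $x=1$. Otherwise,
\begin{equation}\label{eq:order}
  z<\theta<y\quad\text{if }x<1,\qquad y<\theta<z\quad\text{if }x>1 .
\end{equation}
Equations~\eqref{eq:scaled} now read
\begin{equation}\label{eq:Tx}
  \dot T=c_{\st}(\chi-y)+\cH(y-\theta),\qquad T\dot x=2(y-\chi x).
\end{equation}
We insert them into $\dot y=T^{1/2}(\frac32h\dot T-bT\dot x)$ and
$\dot z/z=\frac32\dot T/T+k\dot x/x$, and use $y-\theta=b\theta(1-x)$. This
gives
\begin{subequations}\label{eq:yz-dot}
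\begin{align}
  \dot y&=T^{1/2}\left[\left(\tfrac32c_{\st}h+2bx\right)(\chi-y)
          -\left(2-\tfrac32\cH\right)b\,y\,(1-x)\right],\label{eq:y-dot}\\
  \dot z&=\tfrac32T^{1/2}z\left(c_{\st}h/x+b\,\cH\right)(1-x).\label{eq:z-dot}
\end{align}
\end{subequations}
The exponent $k$ was chosen to cancel $\chi$ in Eq.~\eqref{eq:z-dot}. The ratio
$(y-z)/(1-x)=\theta\,[b+(1-x^k)/(1-x)]$ is positive and continuous, with value
$\theta(b+k)$ at $x=1$. Hence, by Eq.~\eqref{eq:signs},
\begin{equation}\label{eq:chain}
  \dot y=A(\chi-y)+C(z-y),\qquad \dot z=D(y-z),
\end{equation}
where $A$, $C$ and $D$ are positive continuous functions on the strip. Thus
$y$ and $z$ evolve like the temperatures of two bodies in contact, only the
first of which touches a bath at temperature $\chi$.

This yields the following \emph{confinement} property. \emph{If an interval
$[u,v]$ contains $\theta(0)$ and all values of $\chi$, then it contains $y$,
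$z$ and $\theta$ at all times. Moreover, $y$ or $z$ can be at an endpoint only
if it has been there since $t=0$.}

To prove it, fix a bounded time interval, regard $A,C,D$ as given functions of
time, and choose a constant $K\geq A+C+D$. The functions $P=e^{Kt}(y-u)$ and
$Q=e^{Kt}(z-u)$ solve the linear system
\begin{equation}
  \dot P=(K-A-C)P+CQ+e^{Kt}A(\chi-u),\qquad \dot Q=DP+(K-D)Q .
\end{equation}
Its coefficients, source and initial data are non-negative, and so are all its
Picard iterates. Therefore $P$ and $Q$ are non-negative, and hence
non-decreasing. This proves both claims about $y$ and $z$ at the endpoint $u$.
The same argument applies to $v-y$ and $v-z$. Finally, $\theta$ lies between
$y$ and $z$.

\subsection{Response to a single bang}
\label{sec:bang}

Start from the NESS at a temperature $T_0$ and apply a constant driving
$r>T_0^{3/2}$. Confinement gives $y<r$ at all times. By Eq.~\eqref{eq:Tx},
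$\dot x<0$ whenever $x=1$, so $x<1$ for all $t>0$.
Equations~\eqref{eq:order}, \eqref{eq:Tx} and \eqref{eq:z-dot} then give
\begin{equation}
  \dot T>0\quad(t\geq0),\qquad \dot z>0\quad(t>0).
\end{equation}
Being monotone and confined, $T$ and $z$ converge. The limiting state lies in
the strip, because $y$ and $z$ are bounded away from zero, and it must be a rest
point. There $\dot z=0$ forces $x=1$, and then $\dot T=0$ forces $\theta=r$.
The orbit is thus a graph $z=Z(T)$ that tends to the NESS of the new driving.
The function $Z$ is smooth on $[T_0,r^{2/3})$, and
\begin{equation}\label{eq:slope}
  Z'(T)=\dot z/\dot T>0\qquad\text{for $T$ strictly between $T_0$ and $r^{2/3}$.}
\end{equation}

Since $x$ starts at $1$ and tends to $1$ from below, it has a minimum. At any
zero of $\dot x$, differentiating $T\dot x=2(zhx^{-k}-rx)$ gives
$T\ddot x=2hx^{-k}\dot z>0$. Every critical point is therefore a strict
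minimum, and so there is only one. The dynamics is invariant under
$(T,\chi,t)\mapsto(\lambda T,\lambda^{3/2}\chi,\lambda^{-1/2}t)$, so the value
of $x$ at this point depends only on $\rho=r/T_0^{3/2}$. This is $M(\rho)$.

For $0<r<T_0^{3/2}$ the same reasoning gives $y>r$ and $x>1$, with $T$ and $z$
decreasing. Equation~\eqref{eq:slope} still holds, and the turning point is a
maximum. In particular, $\Xh$ and $\Xc$ are well defined. They equal $1$ at
$T_{\min}$ and $T_{\max}$, and $\Xh<1<\Xc$ in between.

\subsection{Minimising and maximising the cooling rate}
\label{sec:gap}

Take any admissible protocol. The bounds on $T$ in Eq.~\eqref{eq:bounds} follow
from confinement. For the lower bound on $x$ we need only consider
$x(t_{\fin})<1$. Let $t_0$ be the last time before $t_{\fin}$ at which $x=1$.
After $t_0$ the variable $z$ increases strictly, so
\begin{equation}\label{eq:inside}
  \chi_{\min}\leq\theta(t_0)=z(t_0)<z(t)<\theta(t)<y(t)\leq\chi_{\max},
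  \qquad t_0<t\leq t_{\fin}.
\end{equation}
Let $z=Z(T)$ be the heating orbit. By Eq.~\eqref{eq:inside}, $Z$ is smooth at
all temperatures visited during $[t_0,t_{\fin}]$, and $Z'(T(t))>0$ for $t>t_0$.

Consider the gap $\delta=z-Z(T)$, which has the sign of $x-\Xh(T)$. In the
coordinates $(T,z)$ the driving acts on $T$ alone,
\begin{equation}
  \dot T=c_{\st}\chi-F(T,z),\qquad \dot z=G(T,z),
\end{equation}
with $F$ and $G$ smooth for $T,z>0$. Consequently,
\begin{equation}
  \dot\delta=\Big\{G(T,z)-Z'(T)\big[c_{\st}\chi_{\max}-F(T,z)\big]\Big\}
             +c_{\st}Z'(T)\,(\chi_{\max}-\chi).
\end{equation}
The term in braces vanishes at $z=Z(T)$, because $Z$ is an orbit for
$\chi_{\max}$. Being smooth, it equals $L(t)\,\delta$ with $L$ continuous on
$[t_0,t_{\fin}]$. With $w(t)=\exp\int_t^{t_{\fin}}L(s)\,ds>0$, we obtain
\begin{equation}\label{eq:gap}
  \delta(t_{\fin})=w(t_0)\,\delta(t_0)
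  +c_{\st}\int_{t_0}^{t_{\fin}}w(t)\,Z'(T(t))\,\big[\chi_{\max}-\chi(t)\big]\,dt .
\end{equation}
Both terms are non-negative, the first because $x(t_0)=1\geq\Xh$. This proves
$x\geq\Xh(T)$.

Equality requires both terms to vanish. The integral vanishes only if
$\chi=\chi_{\max}$ on $(t_0,t_{\fin})$. The first term vanishes only if
$T(t_0)=T_{\min}$, i.e. $z(t_0)=\chi_{\min}$. By confinement, $z$ has then been
constant since $t=0$, so the gas has rested in the NESS at $T_{\min}$ until
$t_0$. Thus equality holds precisely for the single bang at $\chi_{\max}$ from
$T_{\ini}=T_{\min}$.

The bound is sharp for every other $T_{\ini}$ as well. By Sec.~\ref{sec:bang},
a long bang at $\chi_{\min}$ brings the gas arbitrarily close to the NESS at
$T_{\min}$. By continuous dependence on initial data, a subsequent bang at
$\chi_{\max}$ crosses $T=T_{\fin}$ arbitrarily close to the heating orbit.

For the upper bound, take $x(t_{\fin})>1$ and let $Z$ be the cooling orbit.
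The inequalities in Eq.~\eqref{eq:inside} are reversed, with $\chi_{\min}$ and
$\chi_{\max}$ exchanged. Equation~\eqref{eq:gap} holds with $\chi_{\min}$ in
place of $\chi_{\max}$. Since $Z'$ is still positive, both terms are now
non-positive, and equality and sharpness follow as before. This proves parts a
and b.

For free $T_{\fin}$ it remains to take the minimum of $\Xh$ and the maximum of
$\Xc$. These are the unique turning points found in Sec.~\ref{sec:bang}.
Since $a_2=a_2^{\st}x$, Eq.~\eqref{eq:rule} follows, and part c is proved.

\subsection{Ideal bounds}
\label{sec:ideal}

The first claim of part d is Eq.~\eqref{eq:strip}. For the others, note that
the orbit of a bang $\chi\equiv r$ from the NESS at $T_0$ solves
\begin{equation}
  \frac{dx}{d\ln T}=\frac{2(\theta h-rx)}{c_{\st}r-\theta\,c(x)},\qquad x(T_0)=1 .
\end{equation}
The right-hand side is smooth in $1/r$ at $1/r=0$, and in $r$ at $r=0$. At each
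fixed $T$, the orbit therefore converges to the solution of the corresponding
limiting equation. These equations are $d\ln x/d\ln T=-2/c_{\st}$ and
$d\ln h/d\ln T=2b/c(x)\geq b$, respectively, where we used that $c(x)$ lies
between $1$ and $\cH$. Hence
\begin{equation}\label{eq:ideal}
  x=(T_0/T)^{2/c_{\st}}\quad(r\to\infty,\ T\geq T_0),\qquad
  0<b(\xH-x)\leq(T/T_0)^{b}\quad(r=0,\ T\leq T_0).
\end{equation}
Take $T_0=T_{\ini}$. A sufficiently strong bang brings $x$ arbitrarily close to
$0$. For $r=0$, we have $\dot T\leq-\min(1,\cH)\,T^{3/2}$, so $T\to0$ and
$x\to\xH$ as $t\to\infty$.

For fixed $T_{\fin}$, the extrema in part b move outwards as the control
interval widens, so the limits $\chi_{\min}\to0$ and $\chi_{\max}\to\infty$ may
be taken in either order. The first relation in Eq.~\eqref{eq:ideal}, with
$T_0=T_{\min}\to0$, gives $\Xh(T_{\fin})\to0$. The second, with
$T_0=T_{\max}\to\infty$, gives $\Xc(T_{\fin})\to\xH$. This completes the proof.
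\qed

\section{Discussion}
\label{sec:discussion}

Equation~\eqref{eq:gap} shows that a protocol can miss the bound in only two
ways. Its last departure from $a_2=a_2^{\st}$ may start at a temperature that
is not extreme, or the driving may fall short of its bound afterwards. Avoiding
the second loss gives the one-bang rule. The first can be made small by a long
preliminary bang, but it cannot be removed in finite time unless it is absent
from the start.

This also settles the status of the one-bang values for finite bounds in
Ref.~\cite{rios1}. With $T_{\ini}=1$, they are $a_2^{\st}M(\chi_{\max})$ and
$a_2^{\st}M(\chi_{\min})$. By part c, they are the exact optima for drivings in
$[1,\chi_{\max}]$ and $[\chi_{\min},1]$, respectively. They are not optimal
over the full interval when $\chi_{\min}<1<\chi_{\max}$, in agreement with
Ref.~\cite{rios2}. For example, with $0.1\leq\chi\leq10$ the infimum of $x$ is
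$M(100)$. It is not attained, so it lies strictly below the one-bang value
$M(10)$.

The variable $z$ has a simple interpretation. Since $c_{\st}$ is close to
unity, $z^{4/3}=T^2x^{c_{\st}}$ is nearly proportional to the fourth velocity
cumulant $T^2a_2$, which Gaussian kicks leave unchanged. The proof, however,
concerns only the first Sonine equations. Whether a similar comparison holds
for the full kinetic equation is not addressed here.

\appendix

\section{Range of the constants and of the excess kurtosis}
\label{app:range}

Let $\Delta_{\st}$ and $\Delta_{\text{H}}$ be the denominators of $a_2^{\st}$
and $a_2^{\hcs}$ in Eq.~\eqref{eq:constants}. For $d\geq1$ and $0\leq\alpha<1$,
\begin{equation}
  \Delta_{\text{H}}=(1-\alpha)(25+24d-2\alpha^2)+32\alpha(d-1)\geq47(1-\alpha),
  \qquad
  \Delta_{\st}-\Delta_{\text{H}}=16(1-\alpha)(3+2d+2\alpha^2)>0 .
\end{equation}
Hence $\xH=\Delta_{\st}/\Delta_{\text{H}}>1$ and
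$|a_2^{\st}|<|a_2^{\hcs}|\leq16/47$, which gives Eq.~\eqref{eq:signs}.

Now let $0\leq\chi\leq\bar\chi$. As long as the solution is in the
strip~\eqref{eq:strip}, we have $h>0$ and $0<c(x)<4/3$, so
Eq.~\eqref{eq:scaled} implies
\begin{equation}
  -\tfrac43T^{3/2}\leq\dot T\leq c_{\st}\bar\chi,\qquad
  \dot x\geq-2\bar\chi\,x/T,\qquad \dot h\geq-2b\,T^{1/2}h .
\end{equation}
On a bounded time interval, the first pair of inequalities keeps $T$ away from
$0$ and $\infty$. The other two then keep $x$ and $h$ away from $0$. The
solution thus stays in a compact subset of the strip, and can be continued
inside the strip for all times.

\section{Initial temperatures outside the admissible range}
\label{app:outside}

For free $T_{\fin}$, the one-bang rule~\eqref{eq:rule} does not require
$T_{\min}\leq T_{\ini}\leq T_{\max}$. Suppose $T_{\ini}<T_{\min}$; the case
$T_{\ini}>T_{\max}$ is symmetric.

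To minimise $x$, lower $\chi_{\min}$ to $T_{\ini}^{3/2}$. By part c, the
enlarged problem has a unique optimum, the single bang at $\chi_{\max}$. This
protocol is admissible for the original problem, and so is its unique optimum
too.

The supremum of $x$ is not attained. Indeed, let $x(t_{\fin})>1$ and let $t_0$
be the last earlier time with $x=1$. Confinement from $t=0$ gives
$T(t_0)<T_{\max}$. Also $T(t_0)>T_{\min}$, since otherwise confinement from
$t_0$ would prevent $z$ from decreasing. Part c, applied from $t_0$, gives
$x(t_{\fin})<M(\chi_{\min}/\chi_{\max})$, while the two-bang protocols of
Sec.~\ref{sec:gap} still approach this value.

\end{document}
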